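\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\kK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}

\title{Localisation of orbits and the extinction probability in random three-strategy evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the replicator dynamics of a symmetric game with three strategies and $n+1$ players whose payoffs are i.i.d.\ with finite positive variance. For large $n$ and initial states in a fixed compact subset of the open simplex, we prove that the probability that a strategy ever dies out lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$. With high probability none of these orbits has diameter larger than $Cn^{-1/2}\log n$, and the whole forward orbit of a given state, rescaled by $\sqrt n$, has a universal limit law. The main step is an exponential tail bound for the diameters of all orbits of the planar Gaussian vector field with independent Bargmann--Fock components.
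\end{abstract}

{\small\noindent\textbf{Key words and phrases.} random polynomials, replicator dynamics, persistence probability, Gaussian vector fields, rotated vector fields.

\noindent\textbf{AMS subject classification.} 60G60, 34F05, 91A22, 60K35.}

\section{Introduction}
\subsection{Motivation}
Consider a large population that uses three strategies $0,1,2$ and interacts in random groups of $n+1$ players. Its state is a point $x$ of the simplex $\Delta=\{x\in[0,1]^3:x_0+x_1+x_2=1\}$. A player of strategy $j$ receives the payoff $a_{j,k}$ when the other $n$ players have composition $k=(k_0,k_1,k_2)$. The fitness of strategy $j$ is the polynomial
\begin{equation}\label{eq:pi}
\pi_j(x)=\sum_{k_0+k_1+k_2=n}a_{j,k}\,b_k(x),\qquad b_k(x)=\frac{n!}{k_0!k_1!k_2!}\,x_0^{k_0}x_1^{k_1}x_2^{k_2},
\end{equation}
and the state follows the replicator equation \cite{HS}
\begin{equation}\label{eq:rep}
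\dot x_j=x_j\Big(\pi_j(x)-\sum_{i}x_i\pi_i(x)\Big),\qquad j=0,1,2.
\end{equation}
We take the payoffs at random, and ask how far selection can carry the population and how likely it is to eliminate a strategy.

The question comes from the theory of random evolutionary games, which aims to predict how much diversity a typical game maintains. Most of this theory counts internal equilibria or studies their local stability; see \cite{GT,DH15,CDP2,DH23,SDH}. For two strategies the equilibria determine the orbits, since the population moves monotonically to the next zero of a polynomial. For Gaussian payoffs, Can, Duong and Pham \cite{CDP} proved that this polynomial stays positive, so that a given strategy dies out from every internal state, with probability $\exp(-(\pi b+o(1))\sqrt n)$. Here $b$ is the persistence exponent of the stationary Gaussian process with covariance $e^{-t^2/4}$. Their proof builds on \cite{DM}. For persistence of Kac-type polynomials with general coefficients, see \cite{GM}.

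With three strategies, extinction is no longer decided by the zeros of the vector field. An orbit can pass between equilibria, however many there are, and it has unlimited time in which to do so. The event that it travels far is not monotone in the payoffs, so Slepian's inequality does not apply.

This leads to a question about random vector fields. At the scale $n^{-1/2}$, equation \eqref{eq:rep} converges, up to linear maps, to the flow of a vector field with two independent Bargmann--Fock components. Lundberg \cite{Lun} introduced this flow in connection with Hilbert's sixteenth problem and found the growth rate of the mean number of its empty limit cycles. To our knowledge, it was not known whether its orbits are bounded. The size of orbits has been studied for two special kinds of planar Gaussian flows. Nazarov, Sodin and Volberg \cite{NSV} bounded the basins of a random gradient flow, using the monotonicity of the potential. The orbits of a Hamiltonian flow are level lines, and the theorem of Beffara and Gayet \cite{BG} shows that a Bargmann--Fock Hamiltonian has long orbits at every scale. Thus fast decay of correlations does not by itself localise orbits; see also \cite{BL}. Our field has neither a potential nor a conserved quantity.

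\subsection{The main results of the paper}
We use $(x_1,x_2)$ as coordinates on $\Delta$ and denote its interior by $\Delta^\circ$. Let $x(t)$ be the solution of \eqref{eq:rep} starting at $x$, and let $O_n(x)$ be the closure of $\{x(t):t\ge0\}$.

\begin{theo}\label{mth}
Let the payoffs $a_{j,k}$ be i.i.d.\ with finite positive variance, and let $\kK\subset\Delta^\circ$ be compact. There are constants $c,C>0$, depending only on $\kK$, and $n_0$, depending also on the law of the payoffs, with the following properties.
\begin{itemize}
\item[(i)] For $n\ge n_0$ and $x\in\kK$,
\[
e^{-C\sqrt n}\le\pp\Big(\lim_{t\to\infty}x_0(t)=0\Big)\le\pp\big(O_n(x')\cap\partial\Delta\neq\emptyset\text{ for some }x'\in\kK\big)\le e^{-c\sqrt n}.
\]
\item[(ii)] For $n\ge n_0$, $x\in\kK$ and $1\le s\le c\sqrt n$,
\[
e^{-Cs}\le\pp\big(\sqrt n\,\diam O_n(x)\ge s\big)\le Ce^{-cs}.
\]
\item[(iii)] If $\kK$ has nonempty interior, then with probability tending to one,
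\[
c\,\frac{\log n}{\sqrt n}\le\sup_{x\in\kK}\diam O_n(x)\le C\,\frac{\log n}{\sqrt n}.
\]
\end{itemize}
\end{theo}

Thus, in a typical game with many players, a population that starts with all three strategies well represented keeps almost the same composition for ever. The upper bounds come from a robust form of the following result.

\begin{theo}\label{gth}
Let $G=(G_1,G_2)$ consist of two independent centered Gaussian fields on $\R^2$ with covariance $e^{-S(z-z')}$, where $S$ is a positive definite quadratic form. Let $A$ be an invertible matrix. There are $c,C>0$ such that, for all $s\ge1$,
\[
\pp\big(\text{some orbit of }\dot z=AG(z)\text{ meets the unit disc and has diameter at least }s\big)\le Ce^{-cs}.
\]
In particular, almost surely every orbit is bounded in both directions of time.
\end{theo}

Boundedness allows us to pass to the limit in \eqref{eq:rep} over the infinite time interval. Let $V_x$ be the Gaussian field defined in \eqref{eq:Vx}. It has the form $AG$ and does not depend on the law of the payoffs.

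\begin{theo}\label{lth}
Let the payoffs be as in Theorem \ref{mth} and fix $x\in\Delta^\circ$. Then $\sqrt n\,(O_n(x)-x)$ converges in law, for the Hausdorff distance, to the closure of the forward orbit of the origin under $V_x$. There is $p(x)\in(0,1)$, independent of the law of the payoffs, such that $x(t)$ is attracted to a hyperbolic limit cycle with probability $p(x)+o(1)$ and to a hyperbolic internal sink with probability $1-p(x)+o(1)$.
\end{theo}

We now describe the proof of the upper bounds. One would like to place a trap in front of the orbit each time it enters new territory. However, the field is analytic, so any such change also perturbs the part of the orbit already travelled. The flow may amplify this perturbation, and the orbit may then miss the trap. We overcome this in three steps.

First, we use Duff's family of rotated fields $e^{i\theta}G$ \cite{Duff}, all of which have the same law. Two orbits with different angles that both cross a disc meet at most once in it. We deduce that, with high probability, every orbit crossing a disc of radius $R$ has a long part along which errors grow at most polynomially in $R$, in one direction of time. Second, we find on this part many places that are visited for the first time and where the amplification is far smaller. Third, at each such place we build a trap by multiplying the field by a scalar function, which preserves its orbits, and adding a tiny sink. This step combines the finite-energy argument of percolation theory with the barrier method of \cite{NS,Lun}. A block argument then gives exponential decay and removes the Gaussian assumption.

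\subsection{Organization of the paper}
Section \ref{sec:prel} studies orbits that cross a disc. Section \ref{sec:gauss} proves that the Gaussian field and its small perturbations rarely have such orbits. The three theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:final} lists what remains open. The Appendix derives the local limit of \eqref{eq:rep}.

\section{Preliminaries}\label{sec:prel}
We identify $\R^2$ with $\mathbb C$, write $B(z,L)$ for an open disc, and put $B_L=B(0,L)$. Vector fields are $C^2$, and $\|X\|_D$ is the supremum over $D$ of $\max(|X|,|DX|,|D^2X|)$. The constants $c,C$ may change from line to line. Some events below assert the existence of a field or an orbit. They are projections of Borel sets, hence universally measurable.

An \emph{arc} of $X$ is a nonconstant solution $\gamma$ of $\dot\gamma=X(\gamma)$ on a compact time interval. Along an arc we put
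\[
v(t)=X(\gamma(t)),\qquad U(t)=\int^t\dv X(\gamma(s))\,ds-2\log|v(t)|.
\]
For $t<t'$ we call $U(t')-U(t)$ a \emph{rise} and $U(t)-U(t')$ a \emph{fall}. Replacing $X$ by $-X$ reverses the arc and exchanges rises and falls. A \emph{chord} of an open disc $D$ is an arc whose endpoints are on $\partial D$ and which lies in $D$ at all other times.

\begin{lem}\label{side}
Let $\gamma$ be a chord of $D$ for the field $X$.
\begin{itemize}
\item[(i)] The set $D\setminus\gamma$ has two components, the left and right sides of $\gamma$. A $C^1$ path $\sigma$ in $D$ with $\det(X(\sigma),\dot\sigma)>0$ meets $\gamma$ at most once, and then passes from right to left.
\item[(ii)] Suppose that $\|X\|_D\le K$ with $K\ge1$, that $B(w,1)\subset D$, and that $X(w)\ne0$. The times at which $\gamma$ lies in $B(w,|X(w)|/(100K))$ are contained in an interval of length $1/(10K)$.
\end{itemize}
\end{lem}
\begin{proof}
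Without its endpoints, $\gamma$ is a properly embedded line in $D$, so it has two sides by the Jordan curve theorem. Every intersection with $\sigma$ is a transversal passage from right to left. This proves (i).

In $B(w,|X(w)|/(10K))$ we have $|X-X(w)|\le|X(w)|/10$. By (i), $\gamma$ meets the diameter perpendicular to $X(w)$ at most once. From any point of the smaller disc it reaches this diameter, forwards or backwards, within time $1/(90K)$. This proves (ii).
\end{proof}

The function $U$ governs the separation of nearby orbits. Suppose that $\|X\|\le K$ within distance one of an arc $\gamma$, where $K\ge1$. Use the local coordinates
\[
\Gamma(t,y)=\gamma(t)+iy\,v(t),\qquad |y|\le c/K.
\]
Put $\mu=(DX\,v)/v$ and $\nu=(DX\,iv)/(iv)$. Then $\re\mu=\frac d{dt}\log|v|$ and $\re\mu+\re\nu=\dv X$. Hence $U'=\re\nu-\re\mu$, and $|U'|\le2K$. Moreover,
\[
\partial_t\Gamma=v(1+iy\mu),\qquad\partial_y\Gamma=iv,\qquad X(\Gamma)=v\big(1+iy\nu+O(K^2y^2)\big).
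\]
Consider a path, parametrised by $\tau$, whose velocity is $(1+\omega)X$, where $\omega=\omega(\tau)$ is complex and $|\omega|\le c$. Dividing the velocity by $v$ and taking real and imaginary parts, we find that its coordinates satisfy
\begin{equation}\label{eq:tube}
\frac{dt}{d\tau}=1+O(K|y|+|\omega|),\qquad\frac{dy}{dt}=U'(t)\,y+\im\omega+O(K^2y^2+|\omega|^2).
\end{equation}
If $\gamma$ is a chord, Lemma \ref{side}(i) shows that points with $y>0$ are on its left and points with $y<0$ on its right.

We call an arc \emph{$H$-stable} if its duration is at most $H$, $|v|\ge1/H$ along it, $\|X\|\le H$ within distance one of it, and all its rises are at most $\log H$. Subarcs of an $H$-stable arc are $H$-stable.

\begin{lem}\label{shadow}
Let $\gamma:[a,b]\to\R^2$ be $H$-stable, with $H$ larger than an absolute constant, and let $\eta\le H^{-20}$. Let $\sigma$ be a path with $|\sigma(0)-\gamma(a)|\le\eta$ and $|\dot\sigma-X(\sigma)|\le\eta$. There is a time change $t(\tau)$, with $t(0)=a$, such that
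\[
|t'(\tau)-1|\le H^6\eta,\qquad|\sigma(\tau)-\gamma(t(\tau))|\le H^6\eta
\]
until $t(\tau)=b$ or $\sigma$ ends. Suppose also that $\sigma$ is an orbit of $X'$, and that $\|X\|\le H$ and $\|X'-X\|\le\eta$ within distance two of $\gamma$. Then this part of $\sigma$ is $2H$-stable for $X'$.
\end{lem}
\begin{proof}
Translate $\sigma$ so that it starts at $\gamma(a)$. The error in its equation is then at most $2H\eta$, so $|\omega|\le4H^2\eta$. Variation of constants in \eqref{eq:tube} gives
\[
\sup|y|\le H^2\big(8H^2\eta+CH^2\sup y^2\big).
\]
By continuity, $|y|\le16H^4\eta$ throughout, which gives the two estimates. The derivative $U'$ is a smooth function of $DX$ and $v/|v|$. Its values at corresponding points of the two arcs therefore differ by $O(H^9\eta)$, and corresponding rises differ by $O(H^{10}\eta)$. The last assertion follows.
\end{proof}

Now fix a field $F$ and a disc $D=B(z,L)$ with $L$ large. We have not tried to make the exponents below small. Put $\kappa=15000$, and call $X$ a \emph{neighbour} of $F$ in $D$ if $\|X-F\|_D\le L^{-\kappa}$. Let
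\[
\Omega=\{w\in B(z,L-3):|F(w)|\ge L^{-701}\},\qquad h=200\log L.
\]
A chord has a \emph{valley} if there are $t_1<t_0<t_2$ with $\gamma[t_1,t_2]\subset\Omega$ and
\[
\min(U(t_1),U(t_2))\ge U(t_0)+h.
\]
In a subarc contained in $\Omega$, a fall of size $h$ followed at any later time by a rise of size $h$ produces a valley. We call $D$ \emph{regular} for $F$ if
\begin{itemize}
\item[(R1)] $\|F\|_D\le L/2$ and $\int_D(|F|+L^{-701})^{-2}\le L^{25}$;
\item[(R2)] $|\det DF|\ge2L^{-60}$ and $|\tr DF|\ge2L^{-60}$ at all points of $D$ where $|F|\le L^{-60}$;
\item[(R3)] no neighbour of $F$ has a chord with a valley.
\end{itemize}
Condition (R1) and the set $\Omega$ do not change when $F$ is replaced by $e^{i\theta}F$. The next lemma is the key to the proof.

\begin{lem}\label{valley}
Assume {\rm(R1)}, with $L$ large. Every chord of a neighbour of any $e^{i\theta}F$ spends time at most $L^{27}$ in $\Omega$. The set of $\theta\in[0,2\pi)$ for which $e^{i\theta}F$ violates {\rm(R3)} has measure at most $L^{-28}$.
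\end{lem}
\begin{proof}
For $\delta\le1/(1000L)$, choose a maximal disjoint family of discs $B(w,\delta|F(w)|/3)$ with $w\in\Omega$. Each contributes at least $c\delta^2$ to the integral in (R1). Hence $\Omega$ is covered by at most $C\delta^{-2}L^{25}$ discs $B(w,\delta|F(w)|)$. Taking $\delta=1/(1000L)$ and applying Lemma \ref{side}(ii) with $K=L$ gives the first assertion.

For the second, take $\delta=L^{-30}$. After shortening a valley and adding a constant to $U$, we may assume that
\[
U(t_0)=0,\qquad U(t_1)=U(t_2)=h,\qquad U\le h\text{ on }[t_1,t_2].
\]
Both $t_0-t_1$ and $t_2-t_0$ are at least $h/(2L)$. Label the valley by an ordered pair of covering discs containing $\gamma(t_1)$ and $\gamma(t_2)$. There are at most $CL^{170}$ labels. We claim that two angles with the same label cannot differ by $\phi\in[e^{-h},c_1]$, where $c_1$ is a small absolute constant. The angles with a given label then have measure at most $Ce^{-h}=CL^{-200}$, and the lemma follows.

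Suppose otherwise. Let $\gamma[t_1,t_2]$ and $\sigma[\tau_1,\tau_2]$ be valleys with the same label, for neighbours $X$ of $e^{i\theta}F$ and $X'$ of $e^{i(\theta+\phi)}F$. Wherever $|F|\ge L^{-702}$, we have
\[
X'=(1+\omega)X,\qquad\omega=e^{i\phi}-1+O(L^{702-\kappa}).
\]
In particular, Lemma \ref{side}(i) applies to the path $\sigma[\tau_1,\tau_2]$ and the chord $\gamma$.

Write $\sigma(\tau_1)=\Gamma(t,y)$ with $|t-t_1|\le4\delta$ and $|y|\le4\delta$. Suppose that $y\le0$, and follow $\sigma$ forwards. The quantity $Z=-ye^{-U}$ starts in $[0,5\delta e^{-h}]$. As long as $-20\delta\le y\le0$ and $t\le t_0$, equation \eqref{eq:tube} gives
\[
Z'\le-\tfrac12\phi\,e^{-U}+CL^2\delta Z.
\]
Since $L^2\delta\cdot L^{27}=1/L$, it follows that $Z\le6\delta e^{-h}-\frac12\phi\int e^{-U}dt$, and in particular $|y|\le7\delta$. We have $U\le2$ on $[t_0-1/L,t_0]$, and $\phi e^{-2}/(2L)>6\delta e^{-h}$. So $y$ vanishes at some $t<t_0$.

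This happens before time $\tau_2$. Otherwise some $\gamma(t)$ with $t\le t_0$ would lie within $C\delta|v(t_2)|$ of $\gamma(t_2)$, contrary to Lemma \ref{side}(ii). We have proved the first of the following statements, and time reversal gives the second.
\begin{itemize}
\item[(a)] If $\sigma(\tau_1)$ is on $\gamma$ or on its right, then $\sigma[\tau_1,\tau_2]$ contains a point $\gamma(t)$ with $t<t_0$.
\item[(b)] If $\sigma(\tau_2)$ is on $\gamma$ or on its left, then $\sigma[\tau_1,\tau_2]$ contains a point $\gamma(t)$ with $t>t_0$.
\end{itemize}
Thus $\sigma[\tau_1,\tau_2]$ cannot stay on one side, so it meets $\gamma$. By Lemma \ref{side}(i), the hypotheses of (a) and (b) then both hold. This gives two distinct intersections, a contradiction.
\end{proof}

\begin{lem}\label{split}
Let $D=B(z,L)$ be regular for $F$, with $L$ large, and let $X$ be a neighbour of $F$. Every subarc of a chord of $X$ that lies in $\overline B(z,L-4)$ is a concatenation $\gamma^-\gamma^0\gamma^+$ of three possibly empty parts such that the reversal of $\gamma^-$ is $L^{700}$-stable for $-X$, $\diam\gamma^0\le1$, and $\gamma^+$ is $L^{700}$-stable for $X$.
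\end{lem}
\begin{proof}
Put $\eta=L^{-300}$. An \emph{excursion} is a maximal time interval $[t_1,t_2]$ on which the chord satisfies $|v|\le\eta$. It is \emph{deep} if $\min|v|<L^{-700}$ on it. Consider an excursion containing a point $w\in\overline B(z,L-4)$, and let $J=DX(w)$. By (R2), $|\det J|$ and $|\tr J|$ are at least $L^{-60}$, so $|J^{-1}|\le L^{61}$. By Taylor's formula, $|X|>\eta$ on the circle of radius $4L^{61}\eta$ about $w$. The excursion therefore stays inside this circle, $|v(t_1)|=|v(t_2)|=\eta$, and on $[t_1,t_2]$
\begin{equation}\label{eq:v}
\dot v=Jv+O(L^{-238}|v|),\qquad\dv X(\gamma)=\tr J+O(L^{-238}).
\end{equation}
We show that a deep excursion begins with a rise of size $h$ and ends with a fall of size $h$, both along subarcs in $\Omega$.

\emph{Case 1: $\det J>0$.} Let $Q=|Jv|^2+|v|^2\det J$, so that $L^{-60}|v|^2\le Q\le2L^2|v|^2$. By \eqref{eq:v} and the Cayley--Hamilton theorem,
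\[
\dot Q=2|Jv|^2\tr J+O(L^{-236}|v|^2).
\]
The first term has modulus at least $L^{-182}|v|^2$, so $Q$ is monotone. Hence $|v|\ge L^{-32}\eta$, and the excursion is not deep.

\emph{Case 2: $\det J<0$.} The eigenvalues are $\lambda$ and $-\lambda'$, with $\lambda,\lambda'\in[L^{-61},L]$. Put
\[
v_s=(J-\lambda)v,\qquad v_u=(J+\lambda')v,\qquad m=\max(|v_s|,|v_u|).
\]
Then $L^{-61}|v|\le m\le2L|v|$, and
\[
\dot v_s=-\lambda'v_s+O(L^{-176}m),\qquad\dot v_u=\lambda v_u+O(L^{-176}m).
\]
The ratio $|v_u|/|v_s|$ can cross the value one only upwards. So there is $t_*\in[t_1,t_2]$ such that $m=|v_s|$ before $t_*$ and $m=|v_u|$ after $t_*$. Since $\tr J=\lambda-\lambda'$,
\[
\tfrac d{dt}\log m<\min(0,\dv X)\text{ before }t_*,\qquad\tfrac d{dt}\log m>\max(0,\dv X)\text{ after }t_*.
\]
Integrating, we obtain
\[
U(t)-U(t_1)\ge\log\frac{\eta}{|v(t)|}-63\log L\qquad(t_1\le t\le t_*),
\]
and the same lower bound for $U(t)-U(t_2)$ when $t_*\le t\le t_2$. If the excursion is deep, then $|v(t_*)|<L^{-600}$, because $m$ is minimal at $t_*$. Take for $t$ the first and the last time at which $|v|=L^{-600}$. This gives a rise and a fall of size at least $237\log L>h$, as required.

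Extend the given subarc to contain every excursion that it meets. Outside deep excursions it lies in $\Omega$. Two consecutive deep excursions would produce a valley, so there is at most one. If there is one, let it be $\gamma^0$. By (R3) there is no fall of size $h$ before it and no rise of size $h$ after it. If there is none, the same holds when $\gamma^0$ is a point at which $U$ is maximal. Lemma \ref{valley} bounds the durations of $\gamma^\pm$. Finally, restrict the three parts to the given subarc.
\end{proof}

\begin{lem}\label{regular}
Let $F$ have two i.i.d.\ smooth stationary centered Gaussian components. Assume that its derivatives of order at most four have variance at most $C_0$, and that the covariance matrix of $(F(0),DF(0))$ is at least $C_0^{-1}I$. For $L\ge L_0(C_0)$, a given disc of radius $L$ is regular for $F$ with probability at least $1-L^{-20}$.
\end{lem}
\begin{proof}
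By Sobolev's inequality and Gaussian concentration, $\pp(\|F\|_D>L/2)\le e^{-L}$. The integral in (R1) has mean at most $CL^2\log L$. So (R1) fails with probability at most $L^{-22}$.

Suppose that (R1) holds and (R2) fails. At one of the $CL^{122}$ points of a net of mesh $L^{-60}$, we then have $|F|\le CL^{-59}$ and $\min(|\det DF|,|\tr DF|)\le CL^{-58}$. At a fixed point, $F$ and $DF$ are independent, and $\pp(\min(|\det DF|,|\tr DF|)\le t)\le C\sqrt t$. This event therefore has probability at most $CL^{122-118-29}=CL^{-25}$.

Finally, $e^{i\theta}F$ has the law of $F$. By Lemma \ref{valley} and Fubini's theorem, the probability that (R1) holds and (R3) fails is at most $L^{-28}$.
\end{proof}

\section{Long orbits of the Gaussian field}\label{sec:gauss}
In this section $F$ has independent components with covariance $e^{-S(z-z')}$. All estimates are uniform for $S$ in a compact set of positive definite forms.

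\begin{prop}\label{key}
For large $R$, the probability that some neighbour of $F$ in $B_R$ has a chord of $B_R$ meeting $\overline B_1$ is at most $R^{-10}$.
\end{prop}

Write $F=q*W$, where $W$ is an $\R^2$-valued white noise and $q$ is a Gaussian function with $\|q\|_2=1$. We truncate the kernel as in \cite{MV}. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to one on $B_{1/2}$ and supported in $B_1$, and put
\[
r=\log R,\qquad\tilde q=q\,\zeta(\cdot/r),\qquad\tilde F=\tilde q*W.
\]
By the Sobolev and Markov inequalities,
\begin{equation}\label{eq:trunc}
\pp\big(\|F-\tilde F\|_{B_R}>e^{-cr^2}\big)\le e^{-cr^2}.
\end{equation}
Lemma \ref{regular} applies to both $F$ and $\tilde F$, uniformly for large $R$. We use two intermediate scales,
\[
\rho_0=r^{20},\qquad\rho_1=\exp\big((\log\rho_0)^{21}\big).
\]
For $\rho\in\{\rho_0,\rho_1\}$ we put
\[
\ell=\log\rho,\qquad H=(2\rho)^{2100},\qquad\eps=H^{-20},\qquad M_\rho=\big\lceil e^{\ell^{20}}\big\rceil.
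\]
As $R\to\infty$, $\ell$ tends to infinity and is bounded by a power of $\log\log R$. In particular, $\ell^6=o(r)$ and $M_\rho=R^{o(1)}$.

\subsection{Traps}
Fix one of the two values of $\rho$. For $w\in\R^2$, let
\[
\chi_w(x)=e^{-|x-w|^2/\ell^2},\qquad Y_w(x)=(1-\chi_w(x))^2\,\tilde F(x)-\eps^{15}\chi_w(x)\,(x-w).
\]
We first show that $Y_w$ captures an orbit that arrives stably at $w$, and then that such a field is not too unlikely.

\begin{lem}\label{trap}
Let $\gamma[a,b]$ be an $H$-stable arc of $\tilde F$ with $\gamma(b)=w$ and $|\gamma(a)-w|\ge1$. Assume that
\begin{equation}\label{eq:noreturn}
t\in[a,b],\quad|\gamma(t)-w|\le H^{-3}\qquad\Longrightarrow\qquad b-t\le1/(10H).
\end{equation}
Let $Y$ be a field with $|Y-Y_w|\le\eps^{30}$ within distance one of $\gamma$. Then the forward orbit of $\gamma(a)$ under $Y$ always stays within distance one of $\gamma$, and eventually stays in $B(w,1)$.
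\end{lem}
\begin{proof}
Choose coordinates in which $w=0$ and $\tilde F(0)=(f,0)$ with $f\ge1/H$. Put $\alpha=(1-\chi_0)^2$, $\delta=\eps^3$ and $\delta'=\eps^{11/2}=H^{10}\eps^6$.

Outside $B_\delta$ we have $\alpha\ge\frac14\min(|x|^4/\ell^4,1)$, and so $|Y/\alpha-\tilde F|\le C\ell^4\eps^6\le H\eps^6$. The fields $Y$ and $Y/\alpha$ have the same orbits there. By Lemma \ref{shadow}, the orbit of $Y$ follows $\gamma$ within distance $H^7\eps^6$ until it hits $\partial B_\delta$, and it does hit this circle. For $b-t\le1/(10H)$,
\[
|\gamma(t)+(b-t)(f,0)|\le Hf(b-t)^2.
\]
By \eqref{eq:noreturn}, the hitting point therefore satisfies $x_1<0$ and $|x_2|\le2H^7\eps^6$.

In $B_{2\delta}\cap\{x_1\le-\delta'/2\}$, an orbit of $Y$ satisfies
\[
\dot x_1\ge\tfrac12\alpha f+\tfrac14\eps^{15}\delta',\qquad\tfrac d{dt}|x_2|\le2H\delta\alpha+\eps^{30}\le5H^2\delta\,\dot x_1.
\]
So our orbit reaches the line $x_1=-\delta'/2$ with $|x_2|\le3H^7\eps^6<\delta'/2$. It is then in $B_{\delta'}$. This disc is forward invariant, since on its boundary $\alpha|\tilde F|+\eps^{30}\le2H\eps^{22}<\frac12\eps^{15}\delta'$.
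\end{proof}

For $z\in\Z^2$, let $\mathcal V_z\subset L^2(\R^2;\R^2)$ consist of the trigonometric polynomials with frequencies in $(\pi\ell^{-6}\Z^2)\cap B_{2\ell}$, restricted to the square $z+[-\ell^6,\ell^6]^2$ and extended by zero. Its dimension is at most $C\ell^{14}$. Let $\Pi_zW$ be the orthogonal projection of the noise on $\mathcal V_z$. Changing $\Pi_zW$ changes $\tilde F$ only in $B(z,2r)$.

Let $\mathcal N_z$ be the event that for every $w\in\overline B(z,1)$ there is $\psi\in\mathcal V_z$ with
\begin{equation}\label{eq:N}
\|\Pi_zW+\psi\|_2\le\ell^9,\qquad|\tilde F+\tilde q*\psi-Y_w|\le e^{-\ell^{3/2}}\ \text{ on }B(z,3\rho).
\end{equation}
It depends only on the noise in $B(z,4\rho)$.

\begin{lem}\label{noise}
We have $\pp(\mathcal N_z)\ge1-e^{-c\ell^2}$.
\end{lem}
\begin{proof}
Take $z=0$, and let $g_w=(\chi_w^2-2\chi_w)F-\eps^{15}\chi_w\cdot(x-w)$. The Fourier transforms of $\chi_w^2-2\chi_w$ and of its first two derivatives in $w$ are bounded by $C\ell^2e^{-c\ell^2|\xi|^2}$. Since $\hat q$ is a Gaussian function, $\hat q(\xi-\xi')\le\hat q(\xi)e^{C|\xi||\xi'|}$. Sobolev's inequality in $w$ gives
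\begin{equation}\label{eq:four}
\E\sup_{|w|\le1}|\hat g_w(\xi)|^2\le C\ell^4\hat q(\xi)^2\int e^{-c\ell^2|\xi'|^2+C|\xi||\xi'|}d\xi'\le C\ell^2\hat q(\xi)^2e^{C|\xi|^2/\ell^2},
\end{equation}
where the deterministic part of $g_w$ contributes less than the right-hand side.

Choose an even function $m_0$, equal to one on $B_1$ and supported in $B_2$, with the Gevrey bounds $|\partial^\beta m_0|\le C^{|\beta|+1}(\beta!)^2$. Define $\Phi$ by $\hat\Phi(\xi)=m_0(\xi/\ell)/\hat q(\xi)$, and let $\psi_w=\Phi*g_w$. By \eqref{eq:four},
\[
\E\sup_w\|\psi_w\|_2^2\le C\ell^4,\qquad\E\sup_w\|q*\psi_w-g_w\|_\infty\le e^{-c\ell^2}.
\]
Repeated integration by parts gives $|\Phi(x)|\le\exp(C\ell^2-c|x|^{1/2})$. Together with the decay of $\chi_w$, this yields $\E\sup_w|\psi_w(x)|^2\le e^{-c|x|^{1/2}}$ for $|x|\ge\ell^6$.

Let $\psi$ be the $2\ell^6$-periodisation of $\psi_w$, restricted to $[-\ell^6,\ell^6]^2$. By the Poisson summation formula, $\psi\in\mathcal V_0$. By the last estimate, $\E\sup_w\|\psi-\psi_w\|_2\le e^{-c\ell^3}$. Gaussian concentration and Markov's inequality now show that, outside an event of probability $e^{-c\ell^2}$, for all $w$,
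\[
\|\Pi_0W\|_2\le\ell^8,\qquad\|\psi\|_2\le\ell^4,\qquad\|q*\psi-g_w\|_\infty\le e^{-c\ell^2}.
\]
To obtain \eqref{eq:N}, replace $q$ and $F$ by $\tilde q$ and $\tilde F$, using $\|q-\tilde q\|_2\le e^{-cr^2}$ and \eqref{eq:trunc}.
\end{proof}

Fix a deterministic point, and let $\gamma$ be its forward orbit under $\tilde F$. For $z\in\Z^2$, let $s_z$ be the first time at which $\gamma$ is in $\overline B(z,3r)$. We call $z$ \emph{exposed} if $\mathcal N_z$ holds, $0<s_z<\infty$, and for some $b$ the arc $\gamma[s_z,b]$ lies in $B(z,2\rho)$, ends in $\overline B(z,1)$, is $H$-stable, and satisfies \eqref{eq:noreturn}. Call a set \emph{separated} if its points are more than $20\rho$ apart. Let $N$ be the supremum of the sizes of separated sets of exposed points.

\begin{lem}\label{exposed}
We have $\pp(N\ge M_\rho/3)\le e^{-\rho}$.
\end{lem}
\begin{proof}
Fix $j\ge1$. On $\{N\ge j\}$, let $s$ be the first time at which the exposed points with $s_{z'}\le s$ contain a separated set of size $j$. Select the lexicographically first exposed point $z$ with $s_z=s$, and let $E_z$ be the event that $z$ is selected. Let $T_z$ be the event that $N\in\{j-1,j\}$ and that $\gamma$ eventually stays in $B(z,2)$. We claim that
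\begin{equation}\label{eq:energy}
\pp(T_z)\ge e^{-\ell^{19}}\pp(E_z).
\end{equation}

Condition on the component of $W$ orthogonal to $\mathcal V_z$, and suppose that some value of $\Pi_zW$ gives a configuration in $E_z$. In this configuration, let $w=\gamma(b)$ and choose $\psi$ as in \eqref{eq:N}. Let $P$ be the set of exposed $z'$ with $s_{z'}<s$ and $|z'-z|>10\rho$. A separated set has at most one point in $\overline B(z,10\rho)$, and every $z'$ with $s_{z'}=s$ lies in this disc. So the largest separated subset of $P$ has exactly $j-1$ points.

Replace $\Pi_zW$ by any element of the ball of radius $e^{-\ell^{3/2}}$ about $\Pi_zW+\psi$ in $\mathcal V_z$. The orbit up to time $s$ does not change. On $B(z,3\rho)$ the new field is within $2e^{-\ell^{3/2}}\le\eps^{30}$ of $Y_w$. By Lemma \ref{trap}, after time $s$ the new orbit stays in $B(z,2\rho+1)$, and eventually in $B(z,2)$.

Now let $|z'-z|>10\rho$. The event $\mathcal N_{z'}$ and the field on $B(z',3\rho)$ have not changed. If $s_{z'}<s$, an arc that starts at time $s_{z'}$ and lies in $B(z',2\rho)$ must end before time $s$, in either configuration. Otherwise the new orbit never reaches $\overline B(z',3r)$. Hence the new exposed points outside $\overline B(z,10\rho)$ are exactly those of $P$, and the new configuration lies in $T_z$.

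The ball that we used has standard Gaussian measure at least $\exp(-\ell^{18}-C\ell^{31/2})\ge e^{-\ell^{19}}$. This proves \eqref{eq:energy}.

A configuration belongs to at most $25$ of the events $T_z$. Put $u_j=\pp(N\ge j)$ and $p=e^{-\ell^{19}}/25$. Summing \eqref{eq:energy} over $z$ gives $u_{j-1}-u_{j+1}\ge pu_j\ge pu_{j+1}$. Thus $u_{2j}\le(1+p)^{-j}$, and the lemma follows from the choice of $M_\rho$.
\end{proof}

\subsection{Fresh points}
A long orbit could run close to its own past and offer few places for a trap. We now show that some subarc always offers many.

A point $\gamma(t)$ of an arc is \emph{$\rho$-fresh} for that arc if, from its first visit to $\overline B(\gamma(t),r^3)$ until time $t$, the arc stays in $B(\gamma(t),\rho)$. A \emph{step} is a subarc of diameter at least two. Subarcs are \emph{non-overlapping} if their time intervals have disjoint interiors. An arc of diameter $d$ contains at least $\lfloor d/2\rfloor$ non-overlapping steps.

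\begin{lem}\label{fresh}
Let $\gamma$ be an arc of diameter at least $R/5$. Assume that every disc of radius $s\ge1$ contains at most $r^2s^2$ non-overlapping steps of $\gamma$. Then there are $\rho\in\{\rho_0,\rho_1\}$, a subarc of $\gamma$, and $m\ge M_\rho$ points $y_1,\dots,y_m$, which are $\rho$-fresh for this subarc and satisfy
\[
|y_i-y_j|\ge100\rho\quad(i\ne j),\qquad\sum_{i<m}|y_{i+1}-y_i|\le m\rho^2.
\]
\end{lem}
\begin{proof}
\emph{Case 1: some subarc with endpoints at distance $\rho_1$ contains at most $r^{10}\rho_1$ non-overlapping steps.} We use this subarc and $\rho=\rho_0$. Let $t_j$ be the first time at which it is at distance $jr^3$ from its initial point, for $0\le j\le\rho_1/r^3$. It does not visit $\overline B(\gamma(t_j),r^3)$ before time $t_{j-1}$. So if $\gamma(t_j)$ is not fresh, then $\gamma[t_{j-1},t_j]$ has diameter at least $\rho_0$. This happens for at most $3r^{10}\rho_1/\rho_0=3\rho_1r^{-10}$ indices.

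At least $\rho_1/(2r^3)$ indices are therefore fresh. Keeping every $\lceil100\rho_0/r^3\rceil$-th of them gives $m\ge\rho_1/(300\rho_0)\ge M_{\rho_0}$ points with the required separation. The sum of their successive distances is at most $2r^{10}\rho_1+2m\le m\rho_0^2$.

\emph{Case 2: there is no such subarc.} We use $\gamma$ itself and $\rho=\rho_1$. We claim that every point $\gamma(t_0)$ is within distance $\rho_1r^3$ of a fresh point. Suppose not. For $0\le i<\lfloor\rho_1\rfloor$, let $t_{i+1}$ be the time of the first visit to $\overline B(\gamma(t_i),r^3)$. No $\gamma(t_i)$ is fresh, so each $\gamma[t_{i+1},t_i]$ has a terminal subarc in $\overline B(\gamma(t_i),\rho_1)$ with endpoints at distance $\rho_1$. These subarcs do not overlap, and they lie in a disc of radius $2\rho_1r^3$. Together they contain at most $4\rho_1^2r^8$ non-overlapping steps. One of them thus falls under Case 1, a contradiction.

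Choose $m=M_{\rho_1}$ points of $\gamma$ successively, each at distance exactly $3\rho_1r^3$ from the set of earlier ones. This is possible because $\gamma$ is connected and $m\rho_1r^3=R^{o(1)}$. Replace each by a fresh point within distance $\rho_1r^3$. The new points are at least $\rho_1r^3$ apart and have a spanning tree with edges of length at most $5\rho_1r^3$. Ordering them along a tour of this tree gives total length at most $10m\rho_1r^3\le m\rho_1^2$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
For each value of $\rho$, call $z\in\Z^2$ \emph{good} if $B(z,2\rho)$ is regular for $\tilde F$ and $\mathcal N_{z'}$ holds for all $z'\in\Z^2\cap B(z,\rho)$. Consider the following conditions.
\begin{itemize}
\item[(a)] The disc $B_R$ is regular for $F$, and $\|F-\tilde F\|_{B_R}\le R^{-\kappa}$.
\item[(b)] Each component of $F$ has at most $Cr$ zeros on each edge of the grid $\Z^2$ in $B_R$.
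\item[(c)] For either $\rho$, there is no sequence of $k\ge M_\rho/2$ points of $\Z^2\cap B_R$ that are not good, are pairwise at least $99\rho$ apart, and have successive distances summing to at most $3k\rho^2$.
\item[(d)] For either $\rho$ and every starting point in $(R^{-\kappa}\Z^2)\cap B_R$, we have $N<M_\rho/3$.
\end{itemize}
They all hold with probability at least $1-CR^{-20}$. Indeed, (a) follows from Lemma \ref{regular} and \eqref{eq:trunc}. For (b), a component of $F$ restricted to a grid line is entire, and its supremum on the complex disc of radius two about a vertex has bounded mean. Outside probability $CR^{-21}$, all these suprema are at most $R^{23}$ and all values at vertices have modulus at least $R^{-23}$. Jensen's formula then gives (b).

For (c), goodness of $z$ depends on the noise in $B(z,5\rho)$, and fails with probability at most $\rho^{-10}$ by Lemmas \ref{regular} and \ref{noise}. Since $\sum_{u\in\Z^2}e^{-|u|/\rho^2}\le C\rho^4$, there are at most $CR^2(C\rho^4)^k$ sequences of length $k$ to consider. By independence, (c) fails with probability at most $\sum_{k\ge M_\rho/2}CR^2(C\rho^{-6})^k$ for each $\rho$. Finally, (d) follows from Lemma \ref{exposed} and a union bound, since $\rho\ge(\log R)^{20}$.

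Assume (a)--(d) for both $W$ and $-W$. Suppose that a neighbour $X$ of $F$ has a chord meeting $\overline B_1$. We derive a contradiction.

Apply Lemma \ref{split} to a subarc that crosses $B_{R-4}$ through $\overline B_1$. After possibly changing the signs of $X$ and $W$, we obtain an $R^{700}$-stable arc of $X$ with endpoints at least $R-6$ apart. By Lemma \ref{shadow}, $F$ has a $2R^{700}$-stable arc in $B_{R-3}$ with endpoints at least $R-7$ apart. Let $y_*$ be a point of this arc equidistant from its endpoints. The arc contains a chord of $B(y_*,R/4)$ through $y_*$. Consider the part of this chord from $y_*$ until it first hits $\partial B(y_*,R/5)$.

By (b) and Lemma \ref{side}(i), applied between consecutive zeros of the normal component, this part meets each grid edge at most $Cr$ times. Every step meets the grid at an interior time. So Lemma \ref{fresh} applies, and gives $\rho$, a subarc $\gamma$, and fresh points $y_1,\dots,y_m$. Start an orbit of $\tilde F$ at the point of $R^{-\kappa}\Z^2$ nearest to the initial point of $\gamma$. By Lemma \ref{shadow}, an initial arc $\tilde\gamma$ of this orbit follows all of $\gamma$ within distance $1/10$ and is $4R^{700}$-stable.

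By (c), for at least $m/2$ of the $y_i$ the nearest point of $\Z^2$ is good. At most two of the $y_i$ are within $3\rho$ of an endpoint of $\gamma$; discard them. Let $y$ be one of the remaining points whose nearest lattice point $z$ is good. We show that there is an exposed point within distance $\rho$ of $y$.

Put $k_0=\lceil r\rceil+2$. For $1\le k\le k_0$, call the part of $\tilde\gamma$ between its first visits to $\overline B(y,5r(k+1))$ and to $\overline B(y,5rk)$ a \emph{stage}. The stages are consecutive. Since $y$ is fresh and $5r(k_0+1)<r^3-1$, they all lie in $B(y,\rho+1)$. They therefore belong to one chord of the regular disc $B(z,2\rho)$. Apply Lemma \ref{split} to their union, and put $H_0=(2\rho)^{700}$, so that $H=H_0^3$.

We claim that some stage is $H$-stable. This is clear if $\gamma^+$ contains a whole stage. Otherwise $\gamma^-$ contains the first $k_0-2$ stages, because $\diam\gamma^0\le1$. All falls in $\gamma^-$ are at most $\log H_0$. A stage in $\gamma^-$ that is not $H$-stable contains a rise larger than $3\log H_0$, so the net increase of $U$ over it exceeds $\log H_0$. If this held for all these stages, $\tilde\gamma$ would have a rise of size
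\[
(k_0-2)\log H_0>\log(4R^{700}),
\]
contrary to its stability. This proves the claim.

Let $w$ be the endpoint of an $H$-stable stage, and let $z'$ be the lattice point nearest to $w$. The disc $\overline B(z',3r)$ lies inside the circle on which the stage begins, so the time $s_{z'}$ belongs to the stage. Condition \eqref{eq:noreturn} follows from Lemma \ref{side}(ii) with $K=H$, and $\mathcal N_{z'}$ holds because $z$ is good. Hence $z'$ is exposed.

The exposed points so obtained form a separated set of size at least $m/2-2\ge M_\rho/3$. This contradicts (d), and Proposition \ref{key} is proved.\qed

\section{Proofs of the main theorems}\label{sec:proof}
Adding a constant to all payoffs does not change \eqref{eq:rep}, and multiplying them by a positive constant only changes time. We may therefore assume that they have mean zero and variance one.

\subsection{Upper bounds}\label{sec:upper}
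Let $\kK'\subset\Delta^\circ$ be a compact neighbourhood of $\kK$. In the coordinate $z=\sqrt n\,(x_1,x_2)$, the orbits of \eqref{eq:rep} are those of the field $V_n$ in \eqref{eq:Vn}. Let $R$ be a large constant, depending only on $\kK'$, and put $\delta=e^{-R}$.

Let $\mathcal C_\delta$ be the set of fields within distance $\delta$, for $\|\cdot\|_{B_{3R}}$, of a field having an arc that meets both $\overline B_R$ and $\partial B_{2R}$. For a field $V=AG$, the change of variable $z\mapsto A^{-1}z$ gives the field $G(A\,\cdot)$, to which Proposition \ref{key} applies. An arc across the annulus becomes an arc containing a chord of some $B(z,cR)$ that meets $\overline B(z,1)$, where $z$ is one of $CR^2$ lattice points. Since $C\delta\le(cR)^{-\kappa}$, we get $\pp(V\in\mathcal C_\delta)\le CR^{-8}$. This is uniform for $V=V_x$ with $x\in\kK'$. The closure of $\mathcal C_{\delta/2}$ lies in $\mathcal C_\delta$. By Lemma \ref{local}(ii) and compactness,
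\begin{equation}\label{eq:criterion}
\limsup_{n\to\infty}\sup_{x\in\kK'}\pp\big(V_n(\sqrt n\,x+\cdot)\in\mathcal C_{\delta/2}\big)\le CR^{-8}.
\end{equation}

Call $u\in\Z^2$ a \emph{site} if $B(Ru,4R)\subset\sqrt n\,\kK'$. A site is \emph{crossed} if an arc of $V_n$ meets both $\overline B(Ru,R)$ and $\partial B(Ru,2R)$.

\begin{lem}\label{block}
If $R$ and then $n$ are large, any given $m$ sites are all crossed with probability at most $2e^{-4m}$.
\end{lem}
\begin{proof}
Write $V_n=\sum_{u'\in\Z^2}V^{u'}$, where $V^{u'}$ collects the terms with $(k_1,k_2)/\sqrt n\in Ru'+[0,R)^2$. These fields are independent. By Lemma \ref{local}(i) and Sobolev's inequality, for a site $u$,
\begin{equation}\label{eq:far}
\E\|V^{u'}\|^2_{B(Ru,3R)}\le Ce^{-cR^2|u-u'|^2}\qquad\text{if }|u-u'|>10.
\end{equation}
Say that $u'$ \emph{disturbs} $u$ if $|u-u'|>10$ and $\|V^{u'}\|_{B(Ru,3R)}\ge\frac\delta4|u-u'|^{-3}$. Let $\Theta_{u'}$ be the largest distance from $u'$ to a site that it disturbs, or zero if there is none. The $\Theta_{u'}$ are independent. By \eqref{eq:far} and Chebyshev's inequality, $\pp(\Theta_{u'}\ge t)\le e^{-Rt^2}$ for $t\ge1$.

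Call $u$ \emph{open} if $\sum_{|u'-u|\le10}V^{u'}(Ru+\cdot)\in\mathcal C_{\delta/4}$. At an undisturbed site, the remaining terms have total norm at most $\delta/4$. Hence a crossed site is open or disturbed, and \eqref{eq:criterion} shows that a site is open with probability at most $R^{-7}$.

Let $P$ be a set of $m$ sites. Sites more than $20$ apart are open independently. So at least half of $P$ is open with probability at most $2^mR^{-7m/4000}\le e^{-4m}$. If at least half of $P$ is disturbed, then
\[
\Sigma_P:=\sum_{u'}\Theta_{u'}^2\,\mathbf 1\{\Theta_{u'}\ge\dist(u',P)\}\ge m/18,
\]
because $u'$ disturbs at most $9\Theta_{u'}^2$ sites. By independence and the tail bound,
\[
\log\E e^{100\Sigma_P}\le\sum_{u\in P}\sum_{u'}\E\Big[e^{100\Theta_{u'}^2};\ \Theta_{u'}\ge\max(1,|u-u'|)\Big]\le m
\]
for large $R$. Thus $\pp(\Sigma_P\ge m/18)\le e^{-4m}$.
\end{proof}

Let $z\in\sqrt n\,\kK$ and $20R\le s\le c\sqrt n$. An orbit of diameter at least $s$ that meets $B(z,1)$ contains an arc joining $B(z,1)$ to $\partial B(z,s/3)$ inside $\overline B(z,s/3)$. Every $u$ whose square $Ru+[-R/2,R/2]^2$ meets this arc is a crossed site. These sites contain a self-avoiding path, with diagonal steps allowed, that has $m\ge cs/R$ sites and starts at one of nine fixed sites. There are at most $9\cdot8^m$ such paths. Lemma \ref{block} gives
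\begin{equation}\label{eq:tail}
\pp\big(\text{an orbit of }V_n\text{ meets }B(z,1)\text{ and has diameter at least }s\big)\le Ce^{-cs}.
\end{equation}
The constants depend only on $\kK$, and after increasing $C$ the bound holds for $1\le s\le c\sqrt n$.

This is the upper bound in Theorem \ref{mth}(ii). Cover $\sqrt n\,\kK$ by $Cn$ unit discs. Taking $s=c\sqrt n$ and $s=C\log n$ in \eqref{eq:tail} gives the upper bounds in (i) and (iii).

The same argument proves Theorem \ref{gth}. Take $V^{u'}=A\,q*(W\mathbf 1_{Ru'+[0,R)^2})$, which satisfies \eqref{eq:far}. Now every $u\in\Z^2$ is a site, so there is no upper restriction on $s$.

\begin{rem}
{\rm If the game has no internal equilibrium, the Poincar\'e--Bendixson theorem shows that no forward orbit stays in a compact subset of $\Delta^\circ$. All sites are then crossed, which by Lemma \ref{block} has probability at most $e^{-cn}$. With three strategies, absence of internal equilibria is thus much rarer than extinction. It is extinction that keeps the speed $\sqrt n$ found in \cite{CDP}.}
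\end{rem}

\subsection{Lower bounds}
We construct a narrow channel leading to an edge of the simplex. Write $x=(y,(1-y)p,(1-y)(1-p))$. Equation \eqref{eq:rep} becomes
\begin{equation}\label{eq:yp}
\dot y=y(1-y)\big(\pi_0-p\pi_1-(1-p)\pi_2\big),\qquad\dot p=p(1-p)(\pi_1-\pi_2).
\end{equation}
Let $(\bar y,\bar p)$ correspond to a point of $\kK$, and put $p_1=\bar p-n^{-1/2}$ and $p_2=\bar p+n^{-1/2}$.

\begin{lem}\label{channel}
Let $0\le y'<\bar y$ and $\mathcal J=[\sqrt{ny'},\sqrt{n\bar y}]$. For large $n$, with probability at least $e^{-C(1+|\mathcal J|)}$, the following inequalities hold for all $y\in[y',\bar y]$ and $p\in[p_1,p_2]$:
\begin{equation}\label{eq:channel}
(\pi_1-\pi_2)(y,p_1)>\tfrac1n,\qquad(\pi_2-\pi_1)(y,p_2)>\tfrac1n,\qquad(\min(\pi_1,\pi_2)-\pi_0)(y,p)>\tfrac1n.
\end{equation}
The constant $C$ depends only on $\kK$.
\end{lem}
\begin{proof}
Let $\beta_{N,l}(p)=\binom Nlp^l(1-p)^{N-l}$. Then
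\[
\pi_j(y,p)=\sum_i\beta_{n,i}(y)f_{j,i}(p),\qquad f_{j,i}(p)=\sum_la_{j,(i,l,n-i-l)}\,\beta_{n-i,l}(p).
\]
Put $m_1=\lfloor\sqrt{n(1+\bar y)/2}\rfloor$. For $0\le m<m_1$, let $I_m=\{i:m^2\le i<(m+1)^2\}$ and $d_m=\dist(m,\mathcal J)$. Write $u=\sqrt{ny}$. Stirling's formula, and the fact that relative entropy dominates squared Hellinger distance, give
\begin{equation}\label{eq:binom}
\beta_{n,i}(y)\le C(m+1)^{-1}e^{-(m-u)^2/2},\qquad i\in I_m.
\end{equation}
For $N=n-i\ge cn$ and $p,p'\in[p_1,p_2]$, the local central limit theorem (compare \cite[Lemma 2.1]{CDP}) gives, uniformly,
\begin{equation}\label{eq:cov}
\sum_l\beta_{N,l}(p)\beta_{N,l}(p')=\frac{1+o(1)}{\sqrt{4\pi N\bar p(1-\bar p)}}\exp\Big(-\frac{N(p-p')^2}{4\bar p(1-\bar p)}\Big).
\end{equation}

We change the means of the payoffs. Let $a$ have the payoff law. Truncating, centering and normalising $a$ gives a bounded function $g$ with $\E g(a)=0$, $\E ag(a)=1$ and $\E g(a)^2\le2$. For $j\in\{1,2\}$ and $k=(i,l,n-i-l)$ with $i\in I_m$ and $d_m\le3$, put
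\[
\mu_{j,k}=\Lambda n^{1/4}(m+1)^{-1/2}\beta_{n-i,l}(p_j),
\]
where $\Lambda$ is a large constant. Put $\mu_{j,k}=0$ otherwise. Then $\max\mu_{j,k}\to0$ and $\sum\mu_{j,k}^2\le C\Lambda^2(1+|\mathcal J|)$. Let $\qq$ have density $\prod(1+\mu_{j,k}g(a_{j,k}))$ with respect to $\pp$. For large $n$, the payoffs under $\qq$ are independent, with means $\mu_{j,k}$ and variances at most two. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:tilt}
\pp(E)\ge\qq(E)^2\exp\Big(-2\sum\mu_{j,k}^2\Big).
\end{equation}

Define the independent variables
\[
T_m=\frac{n^{1/4}}{\sqrt{m+1}}\ \max_j\ \max_{i'\in I_m}\ \sup_{p_1\le p\le p_2}\Big|\sum_{i=m^2}^{i'}\big(f_{j,i}(p)-\E_\qq f_{j,i}(p)\big)\Big|.
\]
As a function of $\sqrt n(p-\bar p)$, each summand has mean squared $H^1[-1,1]$ norm at most $Cn^{-1/2}$. Doob's inequality gives $\E_\qq T_m^2\le C_1$, with $C_1$ independent of $\Lambda$. Let $E$ be the event that $T_m\le\sqrt{2C_1}(1+d_m)$ for all $m<m_1$, and that $|a_{j,k}|\le n^2$ whenever $k_0\ge m_1^2$. Then
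\[
\qq(E)\ge\frac12\prod_m\Big(1-\frac1{2(1+d_m)^2}\Big)\ge e^{-C(1+|\mathcal J|)}.
\]

The sequence $i\mapsto\beta_{n,i}(y)$ is unimodal. Summation by parts on each $I_m$ and \eqref{eq:binom} show that on $E$, for $u\in\mathcal J$ and $p\in[p_1,p_2]$,
\[
|\pi_j-\E_\qq\pi_j|\le Cn^{-1/4}\sum_m\frac{1+|m-u|}{\sqrt{m+1}}e^{-(m-u)^2/2}+e^{-cn}\le C_2n^{-1/4}(1+u)^{-1/2},
\]
with $C_2$ independent of $\Lambda$. By Chebyshev's inequality, the indices with $|\sqrt i-u|\le2$ carry at least $3/4$ of the weight $\beta_{n,i}(y)$, and they have $d_m\le3$. By \eqref{eq:cov}, the $\qq$-means of $(\pi_1-\pi_2)(y,p_1)$, $(\pi_2-\pi_1)(y,p_2)$, $\pi_1(y,p)$ and $\pi_2(y,p)$ are therefore all at least $c\Lambda n^{-1/4}(1+u)^{-1/2}$. The mean of $\pi_0$ is zero. For $\Lambda$ large, $E$ implies \eqref{eq:channel}, and \eqref{eq:tilt} completes the proof.
\end{proof}

By \eqref{eq:yp} and \eqref{eq:channel}, the orbit of $(\bar y,\bar p)$ cannot leave the channel through its sides, and $\dot y\le-y(1-y)/n$ inside it. So the orbit reaches $y=y'$ if $y'>0$, and $y\to0$ if $y'=0$. Taking $y'=0$ and $y'=\bar y-2s/\sqrt n$ gives the lower bounds in Theorem \ref{mth}(i) and (ii).

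For (iii), choose $c\sqrt n$ disjoint discs of radius $n^{-1/4}$ in $\kK$. At each centre consider the channel with $s=c\log n$, where $c$ is so small that \eqref{eq:channel} has probability at least $n^{-1/4}$. Keep in \eqref{eq:pi} only the terms with $k/n$ in the corresponding disc. On the event $\max|a_{j,k}|\le n^2$, which fails with probability $O(n^{-2})$, Lemma \ref{local}(i) shows that this changes the fitnesses in the channel by at most $e^{-c\sqrt n}$. The events that the truncated fitnesses satisfy \eqref{eq:channel} with $1/(2n)$ in place of $1/n$ are independent, and each has probability at least $n^{-1/4}/2$. With probability tending to one, one of them occurs and $\max|a_{j,k}|\le n^2$. The true orbit of the corresponding centre then runs through its channel. This completes the proof of Theorem \ref{mth}.\qed

\subsection{Proof of Theorem \ref{lth}}
We claim that the forward orbit of the origin under $V_x$ is almost surely attracted to a hyperbolic sink or to an attracting hyperbolic cycle. By a linear change of variable, it suffices to prove this for the field $F$ of Section \ref{sec:gauss}.

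Letting $L\to\infty$ in (R2) shows that all zeros of $F$ are almost surely hyperbolic. For cycles and saddle connections we use the classical argument for rotated fields; see \cite{Duff} and \cite[Chapter 4]{Perko}. The saddles of $e^{i\theta}F$ do not depend on $\theta$. Let $\gamma$ be a periodic orbit or a saddle connection of $e^{i\theta}F$. The derivative in $\theta$ of the return map, or of the gap between the two separatrices on a transversal, is a nonzero multiple of
\[
\int|F(\gamma(t))|^2\exp\Big(-\int_0^t\dv(e^{i\theta}F)(\gamma(s))\,ds\Big)dt>0.
\]
Each connection is thus an isolated zero of a local gap function. Countably many such functions suffice, so connections occur for only countably many $\theta$. Similarly, the periodic orbits of the family lie on countably many smooth curves $\theta=\vartheta(y)$, where $y$ is a coordinate on a transversal. The nonhyperbolic ones are the critical points of $\vartheta$, and by Sard's theorem they occur for a null set of $\theta$. By rotation invariance, almost surely $F$ has no saddle connection and only hyperbolic cycles.

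The zeros, cycles and separatrices of $F$ then form a countable union of points and curves. By stationarity, the origin almost surely avoids this set. Its orbit is bounded by Theorem \ref{gth}, so the Poincar\'e--Bendixson theorem proves the claim.

A hyperbolic attractor has arbitrarily small trapping neighbourhoods. For every sufficiently $C^1$-close field, such a neighbourhood is still trapping, and its points are attracted to a hyperbolic attractor of the same type. The orbit of the origin enters it in finite time. Hence the type of the attractor and the closure of the forward orbit are almost surely continuous at $V_x$, for $C^1$ convergence on compact sets. Lemma \ref{local}(ii) gives both convergence statements.

Finally, $G$ has positive spectral density, so the law of $V_x$ has full support in $C^1(\overline B_L;\R^2)$ for every $L$. Each type of attractor occurs for a nonempty open set of fields. Thus $0<p(x)<1$.\qed

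\section{Summary and future work}\label{sec:final}
For three strategies and i.i.d.\ payoffs of finite positive variance, we have shown that orbits starting away from the boundary are localised for all time. We have found the order of the logarithm of the extinction probability, and the limit law of a typical orbit.

Three questions remain open. We do not prove that $n^{-1/2}$ times the logarithm of the extinction probability converges; we expect the limit to be minus a Finsler distance from the initial state to the boundary. Our constants are not uniform near $\partial\Delta$, where the limiting field degenerates. Finally, the separation property of Lemma \ref{side} is special to the plane, so the method does not cover four or more strategies.

\section{Appendix: the local limit of the replicator field}
Let $\mathsf M(x)$ be the $2\times3$ matrix with entries $x_i(\delta_{ij}-x_j)$, for $i=1,2$ and $j=0,1,2$. Let $\Sigma(x)$ be its $2\times2$ submatrix with $j=1,2$, which is positive definite on $\Delta^\circ$. Put $a_k=(a_{0,k},a_{1,k},a_{2,k})^T$ and $z_k=(k_1,k_2)/\sqrt n$. In the coordinate $z=\sqrt n\,(x_1,x_2)$, equation \eqref{eq:rep} reads $\dot z=V_n(z)$, where
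\begin{equation}\label{eq:Vn}
V_n(z)=\sqrt n\,\mathsf M(x)\sum_kb_k(x)\,a_k.
\end{equation}
Let $\varphi_x$ be the centered Gaussian density with covariance $\Sigma(x)$, and let $W_3$ be an $\R^3$-valued white noise on $\R^2$. Define
\begin{equation}\label{eq:Vx}
V_x=\mathsf M(x)\,(\varphi_x*W_3).
\end{equation}
This field has the law of $AG$, with $S(z)=\frac14z^T\Sigma(x)^{-1}z$ and $A$ a positive multiple of $(\mathsf M(x)\mathsf M(x)^T)^{1/2}$. Both depend continuously on $x\in\Delta^\circ$.

\begin{lem}\label{local}
Let $\kK'\subset\Delta^\circ$ be compact, and let the payoffs be i.i.d.\ with mean zero and variance one.
\begin{itemize}
\item[(i)] For $x\in\kK'$ and $|\alpha|\le4$, we have $|\partial_z^\alpha b_k(x)|\le Cn^{-1}e^{-c|z-z_k|^2}$, with constants depending only on $\kK'$.
\item[(ii)] If $x^{(n)}\to x\in\Delta^\circ$, then $V_n(\sqrt n\,x^{(n)}+\cdot)$ converges in law to $V_x$, in $C^2$ on compact sets.
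\end{itemize}
\end{lem}
\begin{proof}
We have $b_k(x)=b_k(k/n)\,e^{-n\mathcal H(k/n|x)}$, where $\mathcal H$ is relative entropy. Pinsker's inequality gives $n\mathcal H\ge c|z-z_k|^2$. If $k/n$ lies in a fixed compact neighbourhood of $\kK'$ in $\Delta^\circ$, Stirling's formula gives $b_k(k/n)\le C/n$. Otherwise $\mathcal H\ge c$, and the exponential absorbs the factor $n$. This proves (i) for $\alpha=0$. The first derivatives of $\log b_k$ in $z$ are $O(|z-z_k|)$ and the higher ones are $O(1)$, which gives the other cases.

By the local central limit theorem, $nb_k(z/\sqrt n)-\varphi_x(z-z_k)\to0$ uniformly when $z$ and $z_k$ stay within bounded distance of $\sqrt n\,x^{(n)}$. The points $z_k$ form a grid of density $n$. Together with (i), this shows that the covariances of $V_n$ converge, as Riemann sums, to those of $V_x$. Each coefficient in \eqref{eq:Vn} is $O(n^{-1/2})$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. By (i), the mean squared $H^4$ norm on any fixed disc is bounded. Since $H^4$ embeds compactly in $C^2$, the sequence is tight.
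\end{proof}

\end{document}
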